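\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE \bf A Short Proof of Perfect Tracking\\ by Extremum Seeking with Growing Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a single elementary convergence proof for the asymptotic and exponential extremum seeking (ES) designs of Yilmaz, Diagne and Krstic. An integration-by-parts identity and a scalar differential inequality replace time dilation and the Lie bracket averaging theorem. For $\mathcal{C}^2$ strongly convex costs with bounded Lipschitz time dependence, and a sufficiently high base frequency, we obtain semi-global perfect tracking for every amplitude growth exponent $m\in(0,1]$ and all positive gains. This contains the original convergence statements for $m>0$. The remaining statements concern a constant optimizer and $m\le 0$. We show by an example that these are false as written, and we prove them under an additional condition that every static cost satisfies.
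\end{abstract}

\section{Introduction}

Extremum seeking (ES) minimizes an unknown cost from measurements of its value. Its stability is usually established by classical averaging \cite{KW} or by Lie bracket averaging \cite{DSEJ}. When the optimizer moves, designs with constant parameters are shown in this way to reach a neighborhood of it \cite{GDEZ}.

Yilmaz, Diagne and Krstic \cite{YDK} remove the residual error by letting the amplitude, gain and frequency of the bounded ES law \cite{SK} grow, either polynomially \cite[Thm.~2]{YDK} or exponentially \cite[Thm.~3]{YDK}. Their argument scales the state, dilates time, bounds the derivatives of the resulting vector fields and their brackets, studies the averaged system with an auxiliary lemma, and then invokes the averaging theorem of \cite{DSEJ}. The sequel \cite{YDK2} applies the same method to related designs and more general costs. We know of no other proof of these two theorems.

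Oscillatory systems can also be estimated directly. Integration by parts underlies the limit theory of \cite{KJ} and \cite{DSEJ}, and second-order near-identity transformations are developed in \cite{AP}. The work closest to ours in technique is that of Mazenc, Malisoff and Fridman \cite[eq.~(42)]{MMF}. They correct the state by sines of the \emph{full} phase, which includes the cost, and obtain practical stability of linear systems under constant-parameter bounded ES. The first of their corrections also appears in the scalar sketch of \cite[App.~B]{Leon}. We take the use of the full phase from this line of work.

In this paper, we apply that idea inside a tube that shrinks around the optimizer. We compute modulo terms too small to push a solution out of the tube, so the correction never has to be written down or inverted. Both designs of \cite{YDK}, with constant or moving optimizer, are treated at once, and the only external tool is Gr\"onwall's inequality. The result is semi-global: the required frequency depends on a bound on the initial error.

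Let $m$ be the growth exponent of the amplitude. For $0<m\le1$, we prove convergence under the assumptions of \cite{YDK}, with no lower bound on the gains. For a moving optimizer, \cite{YDK} requires $\frac12<m\le1$. For a constant optimizer, it also allows some $m\le0$. That part cannot be proved as stated, because the optimal \emph{value} may still move and resonate with the dither. We prove it under a condition on the time variation that includes all static costs, and we give a counterexample to the unrestricted statement.

Section~\ref{sec_prelim} records the identity that we use, and Section~\ref{sec_ps} formulates the problem. Section~\ref{sec_main} contains the theorem and its complete proof. The counterexample is given in Section~\ref{sec_ex}, and Section~\ref{sec_conc} concludes.

\textit{Notation:} The Euclidean norm is $|\cdot|$. For $J(\theta,\zeta)$, we write $\nabla J$ for the gradient in $\theta$ and $J_\zeta$ for the row of partial derivatives in $\zeta$. Relations involving derivatives of Lipschitz functions hold almost everywhere.

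\section{Preliminaries}\label{sec_prelim}

Let $A$, $\psi$ and $\varphi>0$ be locally Lipschitz functions of time. Suppose that $\dot\psi=\varphi\,(\Omega+v)$, where $\Omega\ne0$ is a constant and $v$ is a function. Then
\begin{align}
A\cos\psi={}&\frac{d}{dt}\Big(\frac{A\sin\psi}{\Omega\varphi}\Big)
-\frac{\sin\psi}{\Omega}\,\frac{d}{dt}\Big(\frac{A}{\varphi}\Big)\nonumber\\
&-\frac{v}{\Omega}\,A\cos\psi, \label{ibp}
\end{align}
as one sees by applying the product rule to the first term on the right.

\section{Problem Statement}\label{sec_ps}

We measure $y(t)=J(\theta(t),\zeta(t))$ for $t\ge t_0$, where $\theta\in\mathbb{R}^n$ is the input, $\zeta(t)\in\mathbb{R}^l$ is an unknown signal, and $J\in\mathcal{C}^2(\mathbb{R}^n\times\mathbb{R}^l)$ is an unknown cost. Smaller input domains are discussed in Remark~\ref{rem_dom}.

\begin{assumption}\label{A1}
For each $t\ge t_0$, the function $J(\cdot,\zeta(t))$ has a minimizer $\theta^*(t)$. There is $\kappa>0$ such that, for all $\theta$ and $t$,
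\begin{align}
(\theta-\theta^*(t))^T\nabla J(\theta,\zeta(t))\ge\kappa|\theta-\theta^*(t)|^2. \label{convex}
\end{align}
\end{assumption}

\begin{assumption}\label{A2}
The functions $\zeta$ and $\theta^*$ are bounded and Lipschitz on $[t_0,\infty)$.
\end{assumption}

Both follow from Assumptions 1--3 of \cite{YDK}. We do not need the bound on $\ddot\theta^*$ or the global Hessian bound imposed there.

To describe both designs together, fix $\lambda>0$ and $r\ge0$, and let $\xi$ solve $\dot\xi=\lambda\xi^{1-r}$ with $\xi(t_0)=1$. Thus
\begin{align}
\xi(t)=\begin{cases}(1+r\lambda(t-t_0))^{1/r},& r>0,\\ e^{\lambda(t-t_0)},& r=0.\end{cases}
\end{align}
The function $\eta=t_0+\xi^{r+2}-1$ satisfies
\begin{align}
\dot\eta=c\,\xi^2,\qquad c=(r+2)\lambda. \label{eta}
\end{align}
The ES law is, for $i=1,\dots,n$,
\begin{align}
\dot\theta_i=\xi^m\sqrt{\alpha_i\omega_i}\,\cos\psi_i,\qquad
\psi_i=\omega_i\eta+k_i\xi^2y. \label{ES}
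\end{align}
Here $-\frac r2\le m\le1$, $k_i,\alpha_i>0$, and $\omega_i=\omega\hat\omega_i$ with distinct $\hat\omega_i>0$. For $r>0$, this is the asymptotic ES of \cite{YDK} with $\beta=r\lambda$. For $r=0$, it is the exponential ES with $p=m$. The right-hand side is locally Lipschitz in $\theta$ and bounded on bounded time intervals, so solutions are unique and exist for all $t\ge t_0$.

Theorems 2 and 3 of \cite{YDK} assert that, for large $\omega$ and gains above certain thresholds, the error $\tilde\theta=\theta-\theta^*$ tends to zero, exponentially if $r=0$, when either
\begin{itemize}
\item $\theta^*$ is constant and $-\frac r2\le m\le1$, or
\item $\theta^*$ is time-varying and $\frac12<m\le1$.
\end{itemize}
Their statements leave the initial condition unspecified, and the introduction of \cite{YDK} describes them as local. We allow any prescribed bounded set of initial errors.

\section{Asymptotic and Exponential ES}\label{sec_main}

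Define
\begin{align}
\gamma=\frac{\kappa}{2c}\min_i k_i\alpha_i .
\end{align}
Part (a) of the following theorem is the tracking result. Part (b) handles $m\le0$ and gives faster rates. It uses the additional condition that $\dot\zeta$ is locally Lipschitz and
\begin{align}
|\dot\zeta|^2+|\ddot\zeta|\le M_\zeta\,\xi^{2m} \label{reg}
\end{align}
for some constant $M_\zeta$. This holds for every $m$ if the cost is static, that is, if $\zeta$ is constant. It also holds for $m\ge0$ if $\dot\zeta$ is bounded and Lipschitz.

\begin{theorem}\label{main}
Consider \eqref{ES} under Assumptions \ref{A1} and \ref{A2}. Let $s>0$ satisfy one of the following:
\begin{itemize}
\item[(a)] $s=m$;
\item[(b)] $m\le s\le1$, condition \eqref{reg} holds, $\xi^{s-2m}\dot\theta^*$ is bounded, and, if $m=-\frac r2$, also $s\lambda<\gamma$.
\end{itemize}
Then for every $R_0>0$ there exist $R,\omega^*>0$ such that, for all $\omega>\omega^*$ and $|\tilde\theta(t_0)|\le R_0$,
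\begin{align}
|\theta(t)-\theta^*(t)|\le R\,\xi^{-s}(t),\qquad t\ge t_0. \label{rate}
\end{align}
\end{theorem}

\begin{proof}
We show that the solution cannot reach the boundary of a shrinking tube.

\textbf{Step 1: Choice of the tube.} Let $\omega\ge1$ and put
\begin{align*}
\nu=\xi^m,\quad \delta=\xi^{-s},\quad \ell=\dot\xi/\xi=\lambda\xi^{-r},\quad \varepsilon=\omega^{-1/2}.
\end{align*}
Since $\xi\ge1$, $s>0$ and $-\frac r2\le m\le s\le1$, we have
\begin{align}
\ell\le\lambda\min\{1,\nu^2\},\qquad \max\{1,\nu\}\le1/\delta\le\xi. \label{elem}
\end{align}
Let $K=\mathrm{diag}(k_i\alpha_i)$. It suffices to prove the theorem in the equivalent norm $\|x\|=(x^TK^{-1}x)^{1/2}$. There is $M\ge0$ with
\begin{align}
\|\dot\theta^*\|\le M\nu^2\delta. \label{speed}
\end{align}
This is assumed in (b), and it holds in (a) because there $\nu^2\delta=\nu\ge1$. The ratio $s\ell/\nu^2=s\lambda\xi^{-r-2m}$ either tends to zero or is a constant less than $\gamma$. Hence, for some $\mu>0$,
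\begin{align}
B=\int_{t_0}^\infty\max\{0,\;s\ell-(\gamma-\mu)\nu^2\}\,dt<\infty. \label{B}
\end{align}
Set $R=2e^B(R_0+M/\mu)$.

Take a solution with $\|\tilde\theta(t_0)\|\le R_0$, and suppose that $\|\tilde\theta\|$ reaches $R\delta$ for the first time at $T$. We work on $[t_0,T]$. Constants in $O(\cdot)$ may depend on $R$ and the problem data, but not on $\omega$, $t$, $T$ or the solution.

On this interval $(\theta,\zeta)$ lies in a fixed compact set, so $J$ and its first and second derivatives are $O(1)$. Define
\begin{align}
g&=\nabla J(\theta,\zeta),\qquad h=2\ell y+J_\zeta\dot\zeta,\nonumber\\
u&=2\ell y+\dot y=g^T\dot\theta+h. \label{u}
\end{align}
From $\nabla J(\theta^*,\zeta)=0$, \eqref{ES} and \eqref{elem}, we get
\begin{align}
g&=O(\delta), & \dot\theta&=O(\nu\sqrt\omega), & \dot g&=O(\xi\sqrt\omega),\nonumber\\
h&=O(1), & \dot y&=O(\sqrt\omega), & u&=O(\sqrt\omega). \label{bounds}
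\end{align}

\textbf{Step 2: Integration by parts.} Write $f_1\approx f_2$ if, for some Lipschitz function $F$,
\begin{align}
f_1-f_2=\dot F+O(\varepsilon\nu^2\delta),\qquad F=O(\varepsilon\delta). \label{approx}
\end{align}
This relation is transitive and is preserved under linear combinations with fixed coefficients.

Consider a phase $\psi=a\omega\eta+b\xi^2y$ with fixed $a\ne0$ and $b$. By \eqref{eta} and \eqref{u}, $\dot\psi=\xi^2(ac\omega+bu)$, so \eqref{ibp} applies with $\varphi=\xi^2$, $\Omega=ac\omega$ and $v=bu$. If
\begin{align}
A=O(\xi\sqrt\omega),\qquad \dot A=O(\nu^2\xi\sqrt\omega), \label{amp}
\end{align}
then \eqref{elem} gives $A/(\omega\xi^2)=O(\varepsilon\delta)$, with derivative $(\dot A-2\ell A)/(\omega\xi^2)=O(\varepsilon\nu^2\delta)$. Therefore
\begin{align}
A\cos\psi\approx-\frac{b}{ac\omega}\,uA\cos\psi. \label{rule}
\end{align}

\textbf{Step 3: Extraction of the gradient.} The amplitude $A=\nu\sqrt{\alpha_i\omega_i}$ satisfies \eqref{amp}, since $\dot A=m\ell A$. Applying \eqref{rule} with $\psi=\psi_i$ yields
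\begin{align}
\dot\theta_i\approx-\frac{k_i}{c\omega_i}\,(g^T\dot\theta+h)\,\dot\theta_i. \label{first}
\end{align}
By \eqref{ES},
\begin{align}
\frac{(g^T\dot\theta)\dot\theta_i}{\omega_i}={}&\frac12\sum_{j=1}^n\sqrt{\frac{\alpha_i\alpha_j\hat\omega_j}{\hat\omega_i}}\;\nu^2g_j\nonumber\\
&\times\big[\cos(\psi_i-\psi_j)+\cos(\psi_i+\psi_j)\big]. \label{prod}
\end{align}
Every phase here, except $\psi_i-\psi_i=0$, has $a=\hat\omega_i\pm\hat\omega_j\ne0$. The amplitude $A=\nu^2g_j$ satisfies \eqref{amp}, since $A=O(\nu^2\delta)=O(\xi)$ and $\dot A=2m\ell A+\nu^2\dot g_j$. For this amplitude, the right-hand side of \eqref{rule} is $O(\varepsilon\nu^2\delta)$. Thus only the zero phase contributes, and
\begin{align}
\frac{(g^T\dot\theta)\dot\theta_i}{\omega_i}\approx\frac{\alpha_i}{2}\,\nu^2g_i. \label{second}
\end{align}
Next we check that $h\dot\theta_i/\omega\approx0$.

\noindent\underline{\textit{Case (a).}} By \eqref{bounds}, this term is $O(\varepsilon\nu)$, and $\nu=\nu^2\delta$.

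\noindent\underline{\textit{Case (b).}} Condition \eqref{reg} gives $\dot\zeta=O(\nu)$ and $\ddot\zeta=O(\nu^2)$, so $\frac{d}{dt}J_\zeta=O(\nu\sqrt\omega)$. Together with $\dot\ell=-r\ell^2$, \eqref{elem} and \eqref{bounds}, this shows that $\dot h=O(\nu^2\sqrt\omega)$. By \eqref{speed},
\begin{align*}
\frac{h\dot\theta_i}{\omega}=\frac{d}{dt}\Big(\frac{h\tilde\theta_i}{\omega}\Big)+\frac{h\dot\theta_i^*-\dot h\tilde\theta_i}{\omega}\approx0 .
\end{align*}

In both cases, \eqref{first} and \eqref{second} now give
\begin{align}
\dot\theta\approx-\frac{\nu^2}{2c}\,Kg. \label{grad}
\end{align}

\textbf{Step 4: Convergence to extremum.} Let $F=O(\varepsilon\delta)$ be the vector function that \eqref{approx} provides for \eqref{grad}, and put $z=\tilde\theta-F$. Since $\nabla J$ is Lipschitz on compact sets, $g=\nabla J(\theta^*+z,\zeta)+O(\varepsilon\delta)$. Hence
\begin{align}
\dot z=-\frac{\nu^2}{2c}K\nabla J(\theta^*+z,\zeta)-\dot\theta^*+O(\varepsilon\nu^2\delta).
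\end{align}
Multiplying by $z^TK^{-1}$ and using \eqref{convex} and \eqref{speed}, we obtain
\begin{align*}
\frac12\frac{d}{dt}\|z\|^2\le-\gamma\nu^2\|z\|^2+(M+O(\varepsilon))\,\nu^2\delta\,\|z\|.
\end{align*}
The Lipschitz function $w=\|z\|/\delta$ therefore satisfies
\begin{align}
\dot w\le(s\ell-\gamma\nu^2)\,w+(M+O(\varepsilon))\,\nu^2.
\end{align}
This includes the zeros of $w$, where $\dot w=0$ whenever it exists. By Gr\"onwall's inequality and \eqref{B},
\begin{align*}
e^{-B}w(T)&\le w(t_0)+(M+O(\varepsilon))\int_{t_0}^T\!\nu^2(t)\,e^{-\mu\int_t^T\nu^2}dt\\
&\le R_0+M/\mu+O(\varepsilon).
\end{align*}
It follows that
\begin{align*}
R=\|\tilde\theta(T)\|/\delta(T)\le w(T)+O(\varepsilon)\le R/2+O(\varepsilon).
\end{align*}
This is impossible once $\omega$ exceeds a threshold $\omega^*$ that is independent of $T$ and of the solution. So $\|\tilde\theta\|<R\delta$ for all $t\ge t_0$.
\end{proof}

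The statements recalled in Section~\ref{sec_ps} now take the following form.

\begin{corollary}\label{cor}
Under Assumptions \ref{A1} and \ref{A2}, fix any gains $k_i,\alpha_i>0$ and a bounded set of initial errors. For all sufficiently large $\omega$, both $\theta-\theta^*$ and $y-J(\theta^*,\zeta)$ tend to zero, exponentially if $r=0$, when either
\begin{itemize}
\item $0<m\le1$, with $\theta^*$ constant or time-varying, or
\item $-\frac r2\le m\le0$, $\theta^*$ is constant, and \eqref{reg} holds.
\end{itemize}
\end{corollary}

\begin{proof}
Use (a) in the first case, and (b) with $0<s<\min\{1,\gamma/\lambda\}$ in the second. Taylor's formula gives $y-J(\theta^*,\zeta)=O(|\tilde\theta|^2)$.
\end{proof}

\begin{remark}
The proofs in \cite{YDK} also claim the rate $1/\xi$. Part (a) gives this rate for $m=1$. Under \eqref{reg}, part (b) gives it for a moving optimizer when $\frac12\le m\le1$. It also gives it for a constant optimizer and every admissible $m$, provided that $\gamma>\lambda$ if $m=-\frac r2$. For $r=0$, the last condition is the threshold $k_i\alpha_i>4\lambda^2/\kappa$ of \cite{YDK}. Without \eqref{reg}, this rate can fail for every $m<1$, as Section~\ref{sec_ex} shows.
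\end{remark}

\begin{remark}\label{rem_dom}
Suppose that $J$ is defined, and \eqref{convex} holds, only for $\theta$ in an open set $\mathcal{U}$. The proof evaluates $J$ only at $\theta^*$ and within $O(\varepsilon)$ of $\theta$. It therefore gives \eqref{rate} for as long as $\theta$ stays in a fixed compact subset of $\mathcal{U}$ containing the path of $\theta^*$. For constant $\theta^*$ we may take $M=0$, so that $R$ is proportional to $R_0$ and small initial errors guarantee this confinement. For moving $\theta^*$, staying in the domain is implicit in \cite{YDK} as well, since \eqref{ES} contains no projection.
\end{remark}

\section{A Resonant Example}\label{sec_ex}

This section is not needed for Theorem~\ref{main}. It shows that condition \eqref{reg} cannot be dropped from Corollary~\ref{cor} and that the exponent in (a) cannot be improved. Take $n=l=1$, $\hat\omega_1=1$, any gains $k,\alpha>0$, and
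\begin{align}
J(\theta,\zeta)=\tfrac12\theta^2+\zeta. \label{exJ}
\end{align}
Then $\theta^*\equiv0$, and all assumptions of \cite{YDK} hold whenever $\zeta$ and $\dot\zeta$ are bounded.

\begin{proposition}\label{prop}
Fix $r\ge0$, $\lambda>0$ and $-\frac r2\le m\le1$. There is a $\mathcal{C}^1$ function $\zeta$, with $|\zeta|\le1$ and $|\dot\zeta|\le2$, such that for every sufficiently large integer $\omega$ the solution of \eqref{ES}, \eqref{exJ} with $\theta(t_0)=0$ satisfies
\begin{align}
\limsup_{t\to\infty}\;\max\{1,\xi^m(t)\}\,|\theta(t)|\ge1/\omega. \label{lower}
\end{align}
In particular, $\theta$ does not converge to $\theta^*$ if $m\le0$.
\end{proposition}

\begin{proof}
Let $\omega_0$ be as in Lemma~\ref{lem} of the Appendix. Choose a sequence $\omega^{(1)},\omega^{(2)},\dots$ of integers above $\omega_0$ in which each such integer occurs infinitely often. Start with $T_1=t_0$ and $\zeta(t_0)=0$.

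Given $\zeta$ on $[t_0,T_j]$, solve \eqref{ES} on that interval with $\omega=\omega^{(j)}$ and $\theta(t_0)=0$. Continue this solution and $\zeta$ together, using
\begin{align}
\dot\zeta=-\zeta+\chi(t)\cos\psi_1. \label{filter}
\end{align}
Let $\chi$ rise linearly from $0$ to $1$ on $[T_j,T_j+1]$. Keep $\chi=1$ until a time $t_j\ge T_j+1$ at which $\max\{1,\xi^m\}|\theta|>1/\omega^{(j)}$. Such a time exists by Lemma~\ref{lem}, since \eqref{filter} preserves $|\zeta|\le1$. Then let $\chi$ fall linearly to $0$ at $T_{j+1}=t_j+1$.

This defines $\zeta$ on $[t_0,\infty)$ with the stated bounds, and $\zeta$ is $\mathcal{C}^1$ because $\chi(T_j)=0$. By uniqueness, the solution for this fixed $\zeta$ and frequency $\omega^{(j)}$ agrees on $[t_0,T_{j+1}]$ with the one used at stage $j$. Since $t_j\to\infty$, \eqref{lower} follows.
\end{proof}

\begin{remark}
The example does not conflict with the averaging theorem of \cite{DSEJ}, which requires \emph{uniform} asymptotic stability. In dilated time, the contraction rate of the averaged system in \cite{YDK} is of order $\xi^{2m-2}$, and this tends to zero for $m<1$.
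\end{remark}

\section{Conclusion}\label{sec_conc}

Inside a shrinking tube, integration by parts in the full phase reduces both designs of \cite{YDK} to a perturbed gradient flow, and one scalar inequality keeps the solution in the tube. This proves semi-global perfect tracking for $0<m\le1$ and all positive gains. For $m\le0$, a constant optimizer is reached under \eqref{reg}, and in particular for static costs, but the original assumptions alone do not suffice.

\section*{APPENDIX}

\subsection{Additional Lemma for the Example}

\begin{lemma}\label{lem}
In the setting of Section~\ref{sec_ex}, there is $\omega_0$, depending only on $k,\alpha,\lambda,r,m$, with the following property. For $\omega>\omega_0$, no solution of \eqref{ES}, \eqref{exJ} coupled with $\dot\zeta=-\zeta+\cos\psi_1$ satisfies both $|\zeta|\le1$ and $\max\{1,\xi^m\}|\theta|\le1/\omega$ on a half-line $[T,\infty)$.
\end{lemma}

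\begin{proof}
Suppose that one does. Write $\psi=\psi_1$, and use $\nu,\ell,\varepsilon,u$ as in the proof of Theorem~\ref{main}. Constants in $O(\cdot)$ now depend only on $k,\alpha,\lambda,r,m$. Since $|\theta\dot\theta|\le\sqrt\alpha\,\varepsilon$,
\begin{align}
u=\cos\psi+(2\ell-1)\zeta+O(\varepsilon)=O(1).
\end{align}
Identity \eqref{ibp} with $A=1$ gives $\cos\psi=\dot F+O(1/\omega)$, where $F=O(1/\omega)$. Hence $\frac{d}{dt}(\zeta-F)=-(\zeta-F)+O(1/\omega)$. After increasing $T$, we thus have $\zeta=O(1/\omega)$ and
\begin{align}
u=\cos\psi+O(\varepsilon). \label{ures}
\end{align}
The function $\nu/\xi^2$ is decreasing with values in $(0,1]$, so its total variation is at most $1$. Integrating \eqref{ibp} with $A=\nu$ and phase $q\psi$, for $q=1,2$, gives
\begin{align}
\int_T^t\nu\cos q\psi=O(1/\omega)-\frac{k}{c\omega}\int_T^t\nu\,u\cos q\psi. \label{intq}
\end{align}
Let $N(t)=\int_T^t\nu$, which tends to infinity because $\nu\ge\xi^{-r/2}$. For $q=2$, the right-hand side of \eqref{intq} is $O((1+N)/\omega)$. Inserting this, \eqref{ures} and $\cos^2\psi=\frac12(1+\cos2\psi)$ into the case $q=1$, we find
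\begin{align*}
\theta(t)-\theta(T)&=\sqrt{\alpha\omega}\int_T^t\nu\cos\psi\\
&=O(\varepsilon)-\frac{k\sqrt\alpha}{c}\,\varepsilon\Big(\frac12+O(\varepsilon)\Big)N(t).
\end{align*}
For large $\omega$, this tends to $-\infty$, contradicting $|\theta|\le1/\omega$.
\end{proof}

\end{document}
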